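# Efficiency of linear rules that must stay in an ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear rules are nearly minimax for a normal mean in an ellipsoid, but their values can fall outside it. We ask how much efficiency remains if a linear rule must fall inside with probability at least $1-\alpha$ at every parameter value. The criterion is ordinary minimaxity, or $\Gamma$-minimaxity for symmetric priors that are unimodal along lines through the center. For $\alpha\le 1/2$ we find the constrained linear risk up to absolute constants, for every compact ellipsoid and every noise level, and show that an oversmoothed Pinsker filter is within a factor $4/3$ of optimal. On a Sobolev ellipsoid of smoothness $s$ with noise variance $1/n$, the constraint changes the rate from $n^{-2s/(2s+1)}$ to $n^{-2s/(3s+1)}$, for every fixed $0<\alpha<1$. We find the exact constant there; diagonal rules attain it if and only if $\alpha\le1/2$. For spherically symmetric unimodal priors on a ball, we prove the conjecture of Vidakovic and DasGupta that the best constrained matrix is a multiple of the identity.

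**Key Words:** linear rule, Gamma minimax, probability constraint, ellipsoid, Pinsker filter, Ehrhard inequality.

**AMS subject classification:** 62C20, 62G05

## 1 Introduction

An estimator of a restricted parameter should preferably be simple, accurate, and consistent with the restriction. For a normal mean in an ellipsoid, the first two aims are compatible. Pinsker (1980) found the linear minimax rule and showed that it is asymptotically minimax on Sobolev ellipsoids. Donoho, Liu and MacGibbon (1990) showed that on any ellipsoid its risk is at most 1.25 times the minimax risk.

Vidakovic and DasGupta (1992) brought in the third aim. They required a linear rule to belong to the parameter space with probability at least $1-\alpha$. For intervals and balls they found that the loss of efficiency stays bounded as the radius varies. We ask whether the near optimality of linear rules on ellipsoids survives this requirement. In general it does not, and we determine the loss.

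Our model is

$$\left\{\begin{array}{c} X=\theta+\sigma Z,\quad Z_1,Z_2,\ldots\ \text{independent } \mathcal N(0,1),\\[2pt] \theta\in\Theta=\{\theta:\ \sum_{i=1}^p\theta_i^2/m_i^2\le1\},\quad m_1\ge m_2\ge\cdots>0,\\[2pt] \theta\sim\pi\in\Gamma,\quad \text{loss } \|\delta-\theta\|^2.\end{array}\right.\tag{1}$$

We allow $p=\infty$, in which case $m_i\to0$. The class $\Gamma$ consists of the laws of $UV$, where $V$ is an arbitrary random element of $\Theta$ and $U$ is an independent scalar. Two cases are treated together, with $\gamma=EU^2$:

- $U$ is uniform on $[-1,1]$, and $\gamma=1/3$. For $p=1$ this gives all symmetric unimodal priors.
- $U$ is a random sign, and $\gamma=1$. This gives ordinary minimaxity.

A linear rule is $\delta(X)=AX+b$, where $\|A\|_F^2=\operatorname{tr}A'A<\infty$ and $\|b\|<\infty$. For $0<\alpha<1$, we call it *$\alpha$-proper* if

$$P_\theta(\delta(X)\in\Theta)\ge1-\alpha\quad\text{for all }\theta\in\Theta.\tag{2}$$

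Let $r_\Gamma$, $r_L$ and $r_{L,\alpha}$ be the infima of $\sup_{\pi\in\Gamma}r(\pi,\delta)$ over all rules, linear rules and $\alpha$-proper linear rules. Projection onto $\Theta$ never increases the loss, so (2) costs nothing if nonlinear rules are allowed. The loss of efficiency is therefore measured by $\rho=r_{L,\alpha}/r_\Gamma$. Throughout, $z=\Phi^{-1}(1-\alpha)$.

For $\alpha\le1/2$, the constraint adds two terms to the familiar balance of bias and variance. One involves the elongation of $\Theta$, and the other its curvature at the end of the longest axis. On a Sobolev ellipsoid the curvature term dominates, and $\rho$ grows like a power of $1/\sigma$. This remains so even if we ask only for a 1% chance of falling inside.

The closest earlier results are those of Vidakovic and DasGupta (1992, Sections 4 and 8). They solved the interval problem, where $\rho\to1+z^2/3$ as the interval grows. For a ball they optimized over a subclass of matrices and left the full problem as a conjecture. Truncated linear rules, studied for example by Kortbi and Marchand (2012), respect the restriction by giving up linearity. In approximation theory, linear methods that preserve a shape are known to converge slowly; see Sidorov (2012). The effect here is caused by the noise, since without it a Pinsker filter maps $\Theta$ into itself.

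The usual reduction to diagonal rules averages $A$ over changes of sign, and would require (2) to be convex in $A$. Lubin, Bienstock and Vielma (2016) prove such convexity for a slab when $\alpha\le1/2$, and turn to approximations for quadratic constraints. We average the set $\{x:Ax\in\Theta\}$ instead.

Section 2 compares arbitrary proper rules with Pinsker filters. Section 3 gives the constrained risk and its asymptotics. Section 4 settles the conjecture for the ball. The Gaussian inequalities we use and two longer proofs are in the Appendix.

## 2 Constrained linear Γ-minimax rule

Write $M=\operatorname{diag}(m_i)$ and $\beta(A)=\sup_{\theta\in\Theta}\|(I-A)\theta\|=\|(I-A)M\|_{op}$. Every prior in $\Gamma$ has mean zero, so

$$\sup_{\pi\in\Gamma} r(\pi,AX+b)=\gamma\beta(A)^2+\sigma^2\|A\|_F^2+\|b\|^2.\tag{3}$$

We may take $b=0$. Indeed, $f(v)=P(v+\sigma AZ\in\Theta)$ is even and log-concave (Section 5.1). If $AX+b$ is $\alpha$-proper, then $f(A\theta\pm b)\ge1-\alpha$ for $\theta\in\Theta$, and hence $f(A\theta)\ge1-\alpha$.

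Let $A_k$ and $M_k$ denote leading $k\times k$ blocks. Then

$$\|(I-A_k)M_k\|_{op}\le\beta(A),\qquad \|I-A_k\|_{op}\le\beta(A)/m_k.\tag{4}$$

The *Pinsker filter* with parameter $\beta$ is

$$\Lambda_\beta=\operatorname{diag}(\lambda_i),\qquad\lambda_i=(1-\beta/m_i)_+ .$$

Its maximal bias is $\min(\beta,m_1)$. By (4), $\|A\|_F\ge\|\Lambda_{\beta(A)}\|_F$, so these filters are optimal when there is no constraint.

We also recall that, up to absolute constants,

$$r_\Gamma\asymp r_L\asymp\min_{k\ge0}\,(m_{k+1}^2+k\sigma^2),\tag{5}$$

where $m_{p+1}=0$ if $p<\infty$. Coordinate projections give the upper bound. For the lower bound, let $V$ have $k$ independent coordinates $\pm\min(\sigma,m_k/\sqrt k)$, and reveal $U$ to the statistician. This gives $r_\Gamma\ge c\min(k\sigma^2,m_k^2)$. Apply it to the last $k$ with $k\sigma^2\le m_k^2$ (zero if there is none) and to the next one.

Let $r_{P,\alpha}$ be the infimum of (3) over $\alpha$-proper Pinsker filters.

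**Theorem 2.1** *In the model (1) with $\alpha\le1/2$,*

$$r_{L,\alpha}\le r_{P,\alpha}\le\tfrac43\,r_{L,\alpha}.$$

*If moreover $p<\infty$ and $r_{L,\alpha}<\frac34\gamma m_p^2$, then $r_{P,\alpha}=r_{L,\alpha}$.*

**Proof:** Let $AX$ be $\alpha$-proper. Put $\beta=\beta(A)$ and $b_i=\beta/m_i$, and let $k$ be the number of indices with $b_i\le\sqrt3/2$. It is finite, because $\beta>0$ when $p=\infty$. We claim that the diagonal rule with weights

$$(1-b_i)\,\mathbf 1(i\le k)\tag{6}$$

is $\alpha$-proper. We may assume $k\ge1$.

(i) Let $\Theta_k\subset\mathbf R^k$ be the ellipsoid with semiaxes $m_1,\ldots,m_k$, and let $X^{(k)}=(X_1,\ldots,X_k)'$. Suppose $\theta_i=0$ for $i>k$. The first $k$ coordinates of $AX$ then equal $A_kX^{(k)}$ plus an independent centered normal vector. They lie in $\Theta_k$ whenever $AX\in\Theta$. By Lemma 5.1, $A_kX^{(k)}$ is $\alpha$-proper for $\Theta_k$.

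(ii) Put $\Delta=(I-A_k)M_k$ and $C=M_k^{-1}A_kM_k=I-M_k^{-1}\Delta$. By (4), $\|I-C\|_{op}<1$, so $C$ is invertible. Let $K=\{y:\|Cy\|\le1\}$. Step (i) says that

$$P(u+\sigma M_k^{-1}Z\in K)\ge1-\alpha\quad\text{for all }\|u\|\le1.\tag{7}$$

By symmetry, (7) also holds for $SK$, where $S$ is any diagonal matrix of signs. By log-concavity it holds for the Minkowski average $\bar K=2^{-k}\sum_S SK$. The support function of $\bar K$ at $\eta$ is

$$2^{-k}\sum_S\|(C')^{-1}S\eta\|\le\Big(\sum_i R_i^2\eta_i^2\Big)^{1/2},\qquad R_i=\|(C')^{-1}e_i\|.$$

Thus $\bar K\subset\{y:\sum y_i^2/R_i^2\le1\}$, and the claim follows if $R_i\le1/(1-b_i)$ for each $i\le k$.

(iii) Fix $i$, and put $b=b_i$, $R=1/(1-b)$ and $\xi=(C')^{-1}e_i$. Then $\xi-e_i=\Delta'M_k^{-1}\xi$, so $\|\xi-e_i\|^2\le\sum_jb_j^2\xi_j^2$. Since $b_j^2\le3/4$,

$$\tfrac14(\|\xi\|^2-\xi_i^2)\le b^2\xi_i^2-(\xi_i-1)^2=(1-b)(R-\xi_i)\big((1+b)\xi_i-1\big).$$

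The left side is nonnegative, so $1/(1+b)\le\xi_i\le R$. It follows that $(1+b)\xi_i-1\le2b\xi_i\le b(R+\xi_i)$. Therefore

$$\|\xi\|^2-\xi_i^2\le4b(1-b)(R^2-\xi_i^2)\le R^2-\xi_i^2,$$

which proves the claim.

Lowering the nonnegative weights of a diagonal rule preserves (2). Hence $\Lambda_{2\beta/\sqrt3}$ is $\alpha$-proper. Its squared bias is at most $4\beta^2/3$, and its variance is at most that of $AX$. This proves the first assertion. If the risk (3) of $AX$ is below $\frac34\gamma m_p^2$, then $k=p$ and (6) is $\Lambda_\beta$ itself, which proves the second. $\square$

**Remark 2.1** The risk of $\Lambda_\beta$ is convex in $\beta\in(0,m_1]$. The best proper filter is therefore found by raising $\beta$ from Pinsker's value until (2) holds. We do not know whether $4/3$ can always be replaced by 1 when $\alpha\le1/2$. For $\alpha>1/2$, filters need not be optimal (Theorem 3.3).

## 3 Constrained Γ-minimax risk

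Define $\Psi_0=m_1^2$ and, for finite $k$ with $1\le k\le p$,

$$\Psi_k=m_{k+1}^2+k\sigma^2+z^2\sigma^2\frac{m_1}{m_k}+\sigma^4H_k^2,\qquad H_k=\sum_{i=2}^k\frac{m_1}{m_i^2}.\tag{8}$$

The first two terms are those of (5). The number $H_k$ is the sum of the principal curvatures of $\Theta_k$ at the point $m_1e_1$.

**Theorem 3.1** *There are absolute constants $c,C>0$ such that, for every ellipsoid in (1), every $\sigma>0$ and every $0<\alpha\le1/2$,*

$$c\min_k\Psi_k\le r_{L,\alpha}\le C\min_k\Psi_k .$$

The proof is in Section 5.2. To describe the behavior as $\sigma\to0$, we treat three kinds of parameter space in turn.

### 3.1 Finitely many axes

Here the limit can be found for any smooth symmetric convex body. The definitions of Section 1, formula (3) and the reduction to $b=0$ apply to such a body without change.

**Theorem 3.2** *Let $\Theta=-\Theta$ be a convex body in $\mathbf R^p$ with $C^1$ boundary and outer unit normal $\nu$. Put*

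$$\kappa=\min\Big\{\max_{\theta\in\Theta}\|G\theta\|:\ G\text{ is }p\times p,\ \langle G\theta,\nu(\theta)\rangle\ge1\text{ on }\partial\Theta\Big\}.$$

*For fixed $\alpha\le1/2$,*

$$\lim_{\sigma\to0}\rho=1+\frac{\gamma z^2\kappa^2}{p}.\tag{9}$$

*We have $\kappa\ge1$, with equality only for a ball. For the ellipsoid in (1),*

$$\kappa^2=\frac{(m_1+m_p)^2}{4m_1m_p}.$$

**Proof:** First, $r_\Gamma/\sigma^2\to p$. The rule $X$ gives the upper bound. If $V$ is uniform on a small centered ball, the density of $UV$ is at least $(1-\varepsilon)g^2$ for some smooth compactly supported $g$ with $\int g^2=1$. By the Brown identity, and because convolution decreases Fisher information, its Bayes risk is at least $(1-\varepsilon)(p\sigma^2-4\sigma^4\int\|\nabla g\|^2)$.

Take a minimizing $G$, a number $z'>z$, and $A=I-\sigma z'G$. The norm $N$ with unit ball $\Theta$ is $C^1$ away from zero. Hence, uniformly in $\theta\in\partial\Theta$,

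$$N(AX)=1+\sigma\|\nabla N(\theta)\|\big(\langle Z-z'G\theta,\nu(\theta)\rangle+o_P(1)\big).$$

So $P_\theta(AX\in\Theta)\ge\Phi(z')-o(1)$ on $\partial\Theta$, and by log-concavity on all of $\Theta$. The rule is thus $\alpha$-proper for small $\sigma$. Its risk is $\sigma^2(p+\gamma z'^2\kappa^2+o(1))$.

Conversely, let $A_\sigma=I-\sigma G_\sigma$ be $\alpha$-proper with risk $O(\sigma^2)$. Then $G_\sigma$ is bounded, and we pass to a subsequence with $G_\sigma\to G$. Since $\Theta$ lies in its supporting half-space at $\theta\in\partial\Theta$, (2) gives

$$\langle G_\sigma\theta,\nu(\theta)\rangle\ge z\|A_\sigma'\nu(\theta)\|\to z.$$

Therefore $\max_\Theta\|G\theta\|\ge z\kappa$, and (9) follows from (3).

Clearly $\kappa\ge1$. If $\kappa=1$, then $G\theta=\nu(\theta)$ on $\partial\Theta$, so $\Theta=\{\|G\theta\|\le1\}$. The normal to this set is parallel to $G'G\theta=G'\nu(\theta)$. Every unit vector is then an eigenvector of $G'$, and $\Theta$ is a ball.

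For an ellipsoid, the problem defining $\kappa$ is convex and invariant under $G\mapsto SGS$, so $G$ may be taken diagonal. Given $\max_i|G_{ii}|m_i$, the best choice is a multiple of $M^{-1}$. Thus

$$\kappa=\max_{\|u\|=1}\frac{\|M^{-1}u\|}{\langle u,M^{-1}u\rangle}.$$

By the Kantorovich inequality and its case of equality, this is $(m_1+m_p)/(2\sqrt{m_1m_p})$. $\square$

For $p=1$ and $\gamma=1/3$, (9) is the limit found by Vidakovic and DasGupta. For $p=2$, $\gamma=1/3$ and $\alpha=0.05$, it equals 1.45, 2.36 and 12.5 when $m_1/m_2$ is 1, 10 and 100. For $\alpha<1/2$, no bound on $\rho$ holds uniformly over ellipses.

### 3.2 Rapidly decreasing axes

When the axes decrease quickly, $r_L$ is nearly as small as $\sigma^2$. Proper linear rules cannot follow.

**Corollary 3.1** *Fix $\alpha\le1/2$. For every ellipsoid in (1) with $p=\infty$,*

$$\limsup_{\sigma\to0}\ \sigma^{-4/3}\,r_{L,\alpha}>0.$$

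*If $m_i\asymp e^{-ai}$ with $a>0$, then $r_{L,\alpha}\asymp\sigma^{4/3}$ as $\sigma\to0$.*

**Proof:** Fix $\ell\ge2$. Then $\Psi_k\ge m_\ell^2$ for $k<\ell$, and $\Psi_k\ge\sigma^4m_1^2/m_\ell^4$ for $k\ge\ell$. When $\sigma^2=m_\ell^3/m_1$, both bounds equal $(m_1\sigma^2)^{2/3}$. In the geometric case, every small $\sigma$ admits an $\ell$ with $m_\ell\asymp\sigma^{2/3}$. Both lower bounds, and $\Psi_\ell$ itself, are then of order $\sigma^{4/3}$. $\square$

### 3.3 Sobolev ellipsoids

The next theorem covers all $\alpha$ and gives the exact constant.

**Theorem 3.3** *In the model (1), let $p=\infty$ and $m_i\sim ai^{-s}$ with $a,s>0$. Put*

$$\beta_*=\left(\frac{s^2a^{1/s}\,m_1\sigma^2}{(2s+1)(3s+1)(4s+1)}\right)^{s/(3s+1)}.$$

*For every fixed $0<\alpha<1$, we have $r_{L,\alpha}/\beta_*^2\to c_\alpha$ as $\sigma\to0$. If $\alpha\le1/2$, then $c_\alpha=\gamma$. If $\alpha>1/2$, then*

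$$c_\alpha=\min_{x>0}\Big\{\gamma x^2+\frac1{z^2}\sum_{i}\Big(\frac{m_i}{m_1}\,x^{-2-1/s}-x\Big)_+^2\Big\}\in(0,\gamma).\tag{10}$$

*If only diagonal rules are allowed, the limit is $\gamma$ for every $\alpha$, and Pinsker filters attain it.*

The proof is in Section 5.3. In particular, any sequence of linear rules with the minimax rate $\sigma^{4s/(2s+1)}$ satisfies $\inf_{\theta\in\Theta} P_\theta(\delta\in\Theta)\to0$.

**Remark 3.1** The rules attaining (10) add multiples of very remote coordinates of $X$, which are almost pure noise, to the first few coordinates of the estimate. Extra noise can raise the chance of landing in a convex set when that chance is below one half. Lemma 5.1 rules this out for $\alpha\le1/2$.

**Discussion:** Table 1 collects the orders, with $n=\sigma^{-2}$ and fixed $\alpha\le1/2$.

*Table 1: Orders of the risks*

| Axes | $r_\Gamma$ and $r_L$ | $r_{L,\alpha}$ |
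|---|---|---|
| finitely many | $n^{-1}$ | $n^{-1}$ |
| $m_i\asymp e^{-ai}$ | $n^{-1}\log n$ | $n^{-2/3}$ |
| $m_i\sim ai^{-s}$ | $n^{-2s/(2s+1)}$ | $n^{-2s/(3s+1)}$ |

Rectangles behave differently. On $\{|\theta_i|\le\tau_i\}$ with $\tau_i=i^{-s-1/2}$, use the weights $(1-\sigma t/\tau_i)_+$. The estimate is inside whenever $|Z_i|\le t$ for all retained coordinates. So $t$ of order $\sqrt{\log n}$ suffices, and the constraint costs at most a logarithmic factor. At the tip of an ellipsoid, by contrast, the bias in a single coordinate must make room for the noise in all the others.

## 4 Spherically symmetric priors on a ball

In this section $\sigma=1$, $\Theta$ is the ball of radius $m$ in $\mathbf R^p$, and $\Gamma$ is the class of spherically symmetric unimodal priors on it. Vidakovic and DasGupta (1992, Section 7.1) show that

$$\sup_{\pi\in\Gamma} r(\pi,AX)=\frac{m^2}{p+2}\|A-I\|_F^2+\|A\|_F^2 .$$

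This is a strictly increasing function of $\|A-a_*I\|_F$, where $a_*=m^2/(m^2+p+2)$. The bias is now averaged over directions, so it could conceivably pay to shrink a few directions heavily. They conjectured that it does not.

**Theorem 4.1** *For all finite $p$, all $m>0$ and all $0<\alpha<1$, the unique $\Gamma$-minimax rule among $\alpha$-proper linear rules is $\min(a_*,a_0)X$. Here $a_0=m/\sqrt{F^{-1}(1-\alpha)}$, and $F$ is the noncentral $\chi^2$ distribution function with $p$ degrees of freedom and noncentrality $m^2$.*

The proof reduces a comparison of weights to the location of a mode. This device was used for central gamma variables by Bock, Diaconis, Huffer and Perlman (1987) and by Székely and Bakirov (2003).

**Proof:** By symmetry and log-concavity, the least value of $P_\theta(\|aX\|\le m)$ occurs at $\|\theta\|=m$. Thus $aX$, with $a\ge0$, is $\alpha$-proper exactly when $a\le a_0$. We may assume $a_0<a_*$.

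Let $AX$ be $\alpha$-proper, with singular values $s_1\ge\cdots\ge s_p$. Put $w_i=\min(s_i,a_*)^2$ and $\bar w=\sum w_i/p$. By rotation invariance, $P(Q\le m^2)\ge1-\alpha$, where

$$Q=w_1(m+Z_1)^2+\sum_{i\ge2}w_iZ_i^2 .$$

We show that this probability does not decrease when every $w_i$ is replaced by $\bar w$. We may assume $\bar w>0$.

Consider any weights $a_*^2\ge w_1\ge\cdots\ge w_p>0$. Let $g_i$ be the density of $Q+w_i\chi_2^2$, and $g_{ij}$ that of $Q+w_i\chi_2^2+w_j\tilde\chi_2^2$, with independent summands. From

$$Ee^{-\zeta Q}=\exp\Big(-\frac{m^2w_1\zeta}{1+2w_1\zeta}\Big)\prod_i(1+2w_i\zeta)^{-1/2},$$

comparison of Laplace transforms gives

$$h_i:=-\frac{\partial}{\partial w_i}P(Q\le m^2)=g_i(m^2)+\mathbf 1(i=1)\,m^2g_{11}(m^2),\tag{11}$$

$$g_i-g_j=-2(w_i-w_j)\,g_{ij}'.\tag{12}$$

Now $g_{ij}$ is the density of $\|DY\|^2$, where $Y\sim\mathcal N_{p+4}(me_1,I)$ and $D$ is diagonal with entries in $(0,a_*]$. In polar coordinates,

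$$g_{ij}(t)=\text{const}\int_{\|\omega\|=1}t^{(p+2)/2}e^{-\|y-me_1\|^2/2}\,d\omega,\qquad y=\sqrt t\,D^{-1}\omega .$$

The logarithmic derivative of the integrand in $t$ is $(p+2-\|y\|^2+my_1)/(2t)$. At $t=m^2$ we have $\|y\|\ge m/a_*=m+(p+2)/m$, and so

$$\|y\|^2-my_1\ge\|y\|(\|y\|-m)>p+2 .$$

Hence $g_{ij}'(m^2)<0$. By (11) and (12), $h_1\ge\cdots\ge h_p$.

Return to the original weights, and move along $(1-\tau)w_i+\tau\bar w$. For $0<\tau\le1$ these weights are positive, ordered and at most $a_*^2$. The derivative of $P(Q\le m^2)$ in $\tau$ is $\sum(w_i-\bar w)h_i$, which is nonnegative by Chebyshev's sum inequality. The probability is continuous at $\tau=0$. Thus $F(m^2/\bar w)\ge1-\alpha$, that is, $\sqrt{\bar w}\le a_0$.

Since $\operatorname{tr}A\le\sum s_i$, we obtain

$$\|A-a_*I\|_F^2\ge\sum(s_i-a_*)^2\ge\sum(a_*-\sqrt{w_i})^2\ge p(a_*-\sqrt{\bar w})^2\ge p(a_*-a_0)^2 .$$

Equality throughout requires $s_i=a_0$ for all $i$ and $\operatorname{tr}A=pa_0$. This forces $A=a_0I$. $\square$

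## 5 Appendix

### 5.1 Gaussian inequalities

Let $\mu$ be a Gaussian measure, let $K_0,K_1$ be convex Borel sets of positive measure, and put $K_\tau=(1-\tau)K_0+\tau K_1$ for $0\le\tau\le1$. We use three known facts.

(a) *Log-concavity* (Borell (1974), valid in Hilbert space): $\mu(K_\tau)\ge\mu(K_0)^{1-\tau}\mu(K_1)^\tau$.

(b) *Ehrhard's (1983) inequality*, in finite dimension: $\Phi^{-1}(\mu(K_\tau))\ge(1-\tau)\Phi^{-1}(\mu(K_0))+\tau\Phi^{-1}(\mu(K_1))$.

(c) *Concentration*: $P(\|BZ\|>\|B\|_F+t\|B\|_{op})\le e^{-t^2/2}$ for $t\ge0$.

**Lemma 5.1** *Let $Y$ and $\tilde Y$ be independent normal vectors in $\mathbf R^k$, possibly degenerate, with $E\tilde Y=0$. If $K$ is closed and convex and $P(Y+\tilde Y\in K)\ge1/2$, then $P(Y\in K)\ge P(Y+\tilde Y\in K)$.*

**Proof:** By passing to closed neighborhoods of $K$, we may assume $P(Y+\tilde Y\in K)=\Phi(\zeta)$ with $\zeta>0$. Write $\tilde Y=HZ$ and $\psi(y)=\Phi^{-1}(P(Y+Hy\in K))$. By (b), the set $\{(t,y):t<\psi(y)\}$ is convex. Its standard Gaussian measure is $\Phi(\zeta)$.

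If $t_0\ge\psi(0)$, this set omits $(t_0,0)$. It therefore lies in a half-space $\{at+\langle b,y\rangle\le at_0\}$ with $a^2+\|b\|^2=1$. Here $a\ge0$, since the set is stable under decreasing $t$. Thus $0<\zeta\le at_0\le t_0$, and so $\psi(0)\ge\zeta$. $\square$

The remaining proofs share some notation. For a filter $\Lambda_\beta$ and $\theta=Mu$ with $\|u\|\le1$, write

$$M^{-1}\Lambda_\beta X=v+BZ,\qquad v=\Lambda_\beta u,\qquad B=\sigma\Lambda_\beta M^{-1}.$$

Put $w_i=\sigma^2\lambda_i^2/m_i^2$, $W=\sum w_i$, $w=\max w_i$ and $d=1-\|v\|^2$. Suppose $0<\beta<m_1$, and let $\underline m>0$ satisfy $\underline m\le m_i$ whenever $\lambda_i>0$. Then

$$d\ge\frac\beta{m_1},\qquad\|Bv\|^2\le\frac{\sigma^2d}{\beta\underline m},\qquad w\le\frac{\sigma^2}{\beta\underline m}.\tag{13}$$

The first bound holds because $\|v\|\le\lambda_1$. The second holds because $d\ge\sum_{\lambda_i>0}\beta u_i^2/m_i$. The third holds because $m_i>\beta$ when $\lambda_i>0$.

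### 5.2 Proof of Theorem 3.1

*Lower bound.* By Theorem 2.1, it suffices to consider an $\alpha$-proper filter $\Lambda_\beta$ with $\beta\le m_1$. Let $k$ be the number of indices with $m_i\ge2\beta$. Then

$$m_{k+1}\le2\beta,\qquad k\sigma^2\le4\sigma^2\|\Lambda_\beta\|_F^2 .$$

This settles the case $k=0$. Let $k\ge1$.

Choose a unit vector $u$ in the span of $e_1$ and $e_k$ with $u_k^2=m_k/m_1$. The unit ball lies in the half-space $\{y:\langle y,v\rangle\le\|v\|\}$, so (2) gives $z\|Bv\|\le1-\|v\|$. Also

$$1-\|v\|\le1-\langle v,u\rangle\le\frac{2\beta}{m_1},\qquad\|Bv\|\ge\frac{\sigma}{4\sqrt{m_1m_k}}.$$

Hence $z^2\sigma^2m_1/m_k\le64\beta^2$.

If $k\ge2$, take $u=e_1$ and remove the noise in the first coordinate by Lemma 5.1. Since $1-\lambda_1^2\le2\beta/m_1$,

$$P\Big(\sum_{i=2}^kw_iZ_i^2\le\frac{2\beta}{m_1}\Big)\ge\frac12 .$$

With $W_0=\sum_{i=2}^kw_i$, the exponential Markov inequality gives

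$$P\Big(\sum_{i=2}^kw_iZ_i^2\le\frac{W_0}{10}\Big)\le e^{1/2}\prod_{i=2}^k\Big(1+\frac{10w_i}{W_0}\Big)^{-1/2}\le\sqrt{\frac e{11}}<\frac12 .$$

Thus $W_0\le20\beta/m_1$. As $W_0\ge\sigma^2H_k/(4m_1)$, we get $\sigma^2H_k\le80\beta$. Each term of $\Psi_k$ is now bounded by an absolute multiple of the risk $\gamma\beta^2+\sigma^2\|\Lambda_\beta\|_F^2$.

*Upper bound.* The zero rule handles $k=0$. For $k\ge1$, put $\beta=50\sqrt{\Psi_k}$. The filter $\Lambda_\beta$ has at most $k$ nonzero weights, so its risk is at most $2501\Psi_k$. We show that it is $\alpha$-proper. This is trivial if $\beta\ge m_1$, so assume $\beta<m_1$. Then also $\sigma<m_1$.

Let $q(t)$ be the $\Phi(t)$-quantile of $Q=\|v+BZ\|^2$. For $t\ge1$, each of the events

$$\langle v,BZ\rangle>2t\|Bv\|,\qquad\|BZ\|>\sqrt W+3t\sqrt w$$

has probability at most $\Phi(-t)/2$, the second by (c). Hence

$$q(t)\le\|v\|^2+4t\|Bv\|+2W+18t^2w,\qquad t\ge1.$$

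By (b), $q$ is convex. Jensen's inequality then gives $q(0)\le Eq(Z_1)=EQ=\|v\|^2+W$, an argument due to Kwapień (1994). Interpolating between $t=0$ and $t=1$, we obtain for every $z\ge0$

$$q(z)\le\|v\|^2+4z\|Bv\|+20W+18z^2w .$$

Now use (13) with $\underline m=m_k$. It gives $z\|Bv\|\le d/50$, $z^2w\le d/2500$, and

$$W\le\frac{\sigma+\sigma^2H_k}{m_1}\le\frac{\beta}{25m_1}\le\frac d{25}.$$

Therefore $q(z)\le\|v\|^2+0.89\,d<1$, which is (2). $\square$

### 5.3 Proof of Theorem 3.3

Put $h(x)=x^{-2-1/s}/m_1$. For $\beta=x\beta_*$ with $x>0$ fixed, a Riemann sum gives

$$W\sim\frac{\sigma^2}{\beta^2}\Big(\frac a\beta\Big)^{1/s}\int_0^1y^{2s}(1-y^s)^2\,dy=2h(x)\beta_* .\tag{14}$$

Moreover,

$$w\le\sigma^2/\beta^2=o(\beta_*),\qquad\sigma^2\|\Lambda_\beta\|_F^2=O(\beta_*^3).\tag{15}$$

In both ranges of $\alpha$, the constant in the theorem can be written as

$$c_\alpha=\min\Big\{\gamma x^2+\sum t_i^2:\ x>0,\ t_i\ge0,\ x-zt_i\ge m_ih(x)\text{ for all }i\Big\}.\tag{16}$$

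If $z\ge0$, the minimum is at $x=1$, $t=0$. If $z<0$, minimizing over $t$ gives (10). The expression in (10) is positive, continuous, and tends to infinity as $x\to0$ or $x\to\infty$. At $x=1-\varepsilon$ it equals $\gamma-2\gamma\varepsilon+O(\varepsilon^2)$. So in this case $0<c_\alpha<\gamma$.

*Lower bound.* Let $\delta=AX$ be $\alpha$-proper with risk $O(\beta_*^2)$ along a sequence $\sigma\to0$. Pass to a subsequence on which $\beta(A)/\beta_*\to x$ and $\operatorname{sd}(\delta_i)/\beta_*\to t_i$ for every $i$. Fix $x'>x$, and let $\lambda_j,w_j$ refer to $\beta=x'\beta_*$. Eventually $\beta\ge\beta(A)$.

Given $\delta_1,\ldots,\delta_{j-1}$, the coordinate $\delta_j$ is normal. Its variance is the minimum of $\sigma^2\|A'\xi\|^2$ over $\xi$ supported on $\{1,\ldots,j\}$ with $\xi_j=1$. By (4), this is at least $\sigma^2\lambda_j^2$. So for every $\theta$ and $\zeta>0$,

$$E\big(e^{-\zeta\delta_j^2/m_j^2}\mid\delta_1,\ldots,\delta_{j-1}\big)\le(1+2\zeta w_j)^{-1/2}\le e^{-\zeta w_j+\zeta^2w_j^2}.$$

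Fix $i$ and $\varepsilon>0$. Successive conditioning, with $\zeta=\varepsilon/(2w)$, gives

$$P_\theta\Big(\sum_{j\ne i}\frac{\delta_j^2}{m_j^2}\le(1-\varepsilon)W-w\Big)\le e^{-\varepsilon^2W/(4w)}\to0.\tag{17}$$

Now take $\theta=m_ie_i$. On the event $\delta\in\Theta$,

$$\sum_{j\ne i}\frac{\delta_j^2}{m_j^2}\le1-\frac{\delta_i^2}{m_i^2}\le\frac{2(m_i-\delta_i)}{m_i}.$$

Combining this with (2), (14), (15) and (17), we get

$$P_\theta\big(m_i-\delta_i\ge(1-2\varepsilon)\,m_ih(x')\beta_*\big)\ge1-\alpha-o(1).$$

The variable $m_i-\delta_i$ is normal, with mean at most $\beta(A)$ and standard deviation $(t_i+o(1))\beta_*$. Hence $x-zt_i\ge(1-2\varepsilon)m_ih(x')$.

Letting $\varepsilon\downarrow0$ and $x'\downarrow x$ shows that $x>0$ and that $(x,t)$ is feasible in (16). By (3) and Fatou's lemma, the risk is at least $(c_\alpha-o(1))\beta_*^2$.

For a diagonal rule, (4) gives $\operatorname{sd}(\delta_1)=O(\sigma)=o(\beta_*)$. Then $t_1=0$ and $x\ge1$, so the risk is at least $(\gamma-o(1))\beta_*^2$.

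*Upper bound.* Let $(x_0,t)$ be either the minimizer in (16) or the point $(1,0)$, which is feasible for every $\alpha$. In both cases $zt_i\le0$ for all $i$, and $t_i=0$ beyond some index $\ell$.

Fix $x>x_0$, and choose $\eta>0$ with $(1-2\eta)h(x_0)>h(x)$. Put $\beta=x\beta_*$, and take $J\ge\ell$ so large that $m_J\le\sigma\beta_*$. Define

$$\delta_i=\lambda_iX_i+\frac{\beta_*t_i}{\sigma}X_{J+i}.\tag{18}$$

When $t=0$, this is a Pinsker filter. The second term adds $O(\beta_*^2)$ to the bias. By (15), the risk is $(\gamma x^2+\sum t_i^2+o(1))\beta_*^2$. It remains to verify (2) for small $\sigma$.

Let $T=\operatorname{diag}(t_i/m_i)$ and $\tilde Z_i=Z_{J+i}$. Uniformly in $\|u\|\le1$,

$$M^{-1}\delta=v+BZ+\beta_*T\tilde Z+O(\beta_*^2).$$

By (13) with $\underline m=\beta$, and by (15), we have $d\ge x\beta_*/m_1$ and $\|Bv\|=o(d)$. Also $\|BZ\|^2=W+o_P(\beta_*)$, since its variance is at most $2wW$. Expanding the square gives, uniformly in $u$,

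$$\|M^{-1}\delta\|^2-1=-d+W+2\beta_*\|Tv\|N+o_P(d),\tag{19}$$

where $N$ is standard normal.

Since $\|Tv\|\ge\langle Tv,u\rangle$ and $zt_i\le0$,

$$d-2z\beta_*\|Tv\|\ge(1-\|u\|^2)+\sum_iu_i^2\Big[1-\lambda_i^2-\frac{2z\beta_*t_i\lambda_i}{m_i}\Big].$$

For $i\le\ell+1$, the bracket equals $2\beta_*\big((x-zt_i)/m_i+o(1)\big)$, which is at least $2\beta_*(h(x_0)-o(1))$. For larger $i$, it is at least its value at $\ell+1$. Thus, by (14) and the choice of $\eta$, for small $\sigma$ and all $u$,

$$W\le(1-2\eta)\big(d-2z\beta_*\|Tv\|\big)\le(1-2\eta)d-2z\beta_*\|Tv\|.$$

The right side of (19) is therefore at most

$$-2\eta d+2\beta_*\|Tv\|(N-z)+o_P(d).$$

Because $\|Tv\|$ is bounded and $d\ge x\beta_*/m_1$, there is a fixed $c>0$ with $2c\beta_*\|Tv\|\le\eta d$. Consequently

$$\inf_{\theta\in\Theta}P_\theta(\delta\in\Theta)\ge\Phi(z+c)-o(1)>1-\alpha$$

for small $\sigma$. Letting $x\downarrow x_0$ completes the proof. $\square$
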